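\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{fact}{Fact}

\theoremstyle{definition}
\newtheorem{definition}{Definition}

\begin{document}

\setlength{\parskip}{.12in}

\title{Compactness, Penalization, and Surplus Extraction}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short elementary proof of the virtual surplus extraction theorem of McAfee and Reny (1992a), in the form established by Lopomo, Rigotti, and Shannon (2022). Types and states range over compact metric spaces, and values and beliefs are continuous in the type. If no type's belief is a mixture of the beliefs of other types, then a designer can hold every type to an arbitrarily small rent. The proof uses one finite subcover and the derivative of one quadratic polynomial. To find the contract for a given type, we maximize a penalized average value over mixtures of types and read the contract from the first-order condition. No separation, duality, or approximation theorem is invoked.
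\end{abstract}

\section{Introduction}

An agent's private information protects her rents much less when it also shapes her forecast of some contractible event. A designer can then attach a bet on that event to each participation fee, and let the agent's choice among the bets reveal which fee she can afford. The surplus extraction theorems say how far this idea can be pushed, and they are a benchmark for much of mechanism design.

For finitely many types, Cr\'emer and McLean (1985, 1988) showed that all rents can be removed as long as no type's belief is a convex combination of the others. McAfee and Reny (1992a) treated a continuum of types. There the corresponding condition, called probabilistic independence, is equivalent to virtual extraction: rents can be pushed below any $\varepsilon>0$. Gizatulina and Hellwig (2017) extend this characterization to abstract type spaces.

The finite result takes a few lines, while the published proofs of the infinite one take much more. McAfee and Reny derive it from a theorem of Stone--Weierstrass type, developed also in McAfee and Reny (1992b). Lopomo, Rigotti, and Shannon (2022), henceforth LRS, give two further proofs. One builds contracts by induction along a chain of faces of the convex hull of beliefs, and needs finitely many states. The other, which builds on Rahman (2012), covers compact metric state spaces. It combines strong duality for an infinite linear program, Ekeland's variational principle, subdifferentiation under an integral, and disintegration of measures.

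In this paper we prove the general theorem (Theorem 7 of LRS) by a direct calculation. Fix a type $t$. For a probability measure $\mu$ on types, write $v(\mu)$ for the average value and $\pi(\mu)$ for the average belief. Probabilistic independence and compactness supply finitely many bets $z_1,\ldots,z_n$, all fair for $t$, such that
\[
v(\mu)-\sum_{i=1}^n \big(\pi(\mu)\cdot z_i\big)^2<v(t)+\varepsilon \qquad \forall \mu .
\]
If $\mu^*$ maximizes the left side, then its first-order condition shows that the contract
\[
c(t)=v(t)+2\sum_{i=1}^n \big(\pi(\mu^*)\cdot z_i\big)\,z_i
\]
leaves every type less than $\varepsilon$. It leaves type $t$ exactly zero, and this completes the argument.

Two classical ideas stand behind this proof. First, obtaining multipliers from a quadratic penalty is a standard device in optimization; see in particular McShane's (1973) proof of the Lagrange multiplier rule. The same computation appears in the nearest-point proof of the separating hyperplane theorem. Second, the statement about a single type $t$ is, in another language, a known fact of Choquet theory: a continuous function agrees with its upper envelope at each point of the Choquet boundary. See Bishop and de Leeuw (1959), Bauer (1961), Herv\'e (1961), and Phelps (2001). The usual proofs of that fact rest on the Hahn--Banach theorem, and we do not rely on it. Our contribution is the argument above, in which a single finite subcover both reduces the problem to finitely many bets and sets the size of the penalty.

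Section 2 states the two textbook facts that the proof needs. Section 3 describes the model, and shows that virtual extraction can always be carried out with a finite menu, or with a continuous and incentive compatible one. Section 4 proves the main theorem. Section 5 compares the proof with the alternatives and derives the converse.

\section{Preliminaries}

Let $B$ be a compact metric space. We write $C(B)$ for the continuous real functions on $B$, $\Delta(B)$ for the Borel probability measures on $B$, and $\delta_b$ for the point mass at $b$. For $\eta\in\Delta(B)$ and $f\in C(B)$, set $\eta\cdot f=\int f\,d\eta$. Real numbers are identified with constant functions. The set $\Delta(B)$ carries the weak$^*$ topology, the coarsest one in which $\eta\mapsto\eta\cdot f$ is continuous for each $f\in C(B)$.

\begin{fact}
If $\eta,\eta'\in\Delta(B)$ are distinct, then $\eta\cdot f\neq\eta'\cdot f$ for some $f\in C(B)$.
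\end{fact}

\begin{fact}
$\Delta(B)$ is compact.
\end{fact}

Both can be found in Aliprantis and Border (2006, Theorems 15.1 and 15.11). For $B=[0,1]$, Fact 2 is Helly's selection theorem.

\section{Set-up and Virtual Extraction}

We work in the reduced form model used by McAfee and Reny (1992a) and LRS. The set of types $T$ and the set of states $S$ are nonempty compact metric spaces. The letters $s$ and $t$ both denote types. Type $t$ has a value $v(t)\in{\bf R}$ from participating and a belief $\pi(t)\in\Delta(S)$. A contract $c\in C(S)$ specifies the agent's payment in each state, so it leaves type $t$ the surplus $v(t)-\pi(t)\cdot c$.

Our standing assumptions are that $v$ is continuous and that $\pi$ is weak$^*$ continuous, meaning that $t\mapsto\pi(t)\cdot f$ is continuous for each $f\in C(S)$. LRS assume that $\pi$ is norm continuous, which implies this.

\begin{definition}
A menu $\{c(t)\in C(S):t\in T\}$ is \emph{$\varepsilon$-extracting} for $v$ if
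\[
v(t)-\pi(t)\cdot c(t)\geq 0
\quad\mbox{and}\quad
v(s)-\pi(s)\cdot c(t)\leq\varepsilon
\qquad\forall s,t\in T .
\]
\emph{Virtual extraction} holds if there is such a menu for every $v\in C(T)$ and every $\varepsilon>0$.
\end{definition}

This is the notion used by LRS. McAfee and Reny ask for a finite menu, and the duality proof of LRS delivers a menu that is jointly continuous in types and states. The next result shows that either property can be added afterwards. Part (i) and its proof follow Theorem 2 of LRS. Neither part is needed in section 4.

\begin{theorem}
Suppose virtual extraction holds, and let $v\in C(T)$ and $\varepsilon>0$.
\begin{itemize}
\item[(i)] There are $c_1,\ldots,c_m\in C(S)$ such that
\[
0\leq\max_{j}\,\{v(t)-\pi(t)\cdot c_j\}\leq\varepsilon\qquad\forall t\in T .
\]
\item[(ii)] There is an $\varepsilon$-extracting menu $c\in C(T\times S)$ for $v$ that is incentive compatible, that is, $\pi(t)\cdot c(t)\leq\pi(t)\cdot c(s)$ for all $s,t\in T$.
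\end{itemize}
\end{theorem}

\begin{proof}
Let $\beta=\varepsilon/3$ and take a $\beta$-extracting menu $\{b(t):t\in T\}$. The open set $\{s: v(s)-\pi(s)\cdot b(t)>-\beta\}$ contains $t$, so finitely many of these sets, indexed by $t_1,\ldots,t_m$, cover $T$. Put $c_j=b(t_j)-\beta$ and $u_j(s)=v(s)-\pi(s)\cdot c_j$. Then $0<\max_j u_j(s)\leq 2\beta$ for every $s$, which gives (i).

For (ii), associate with each probability vector $q\in{\bf R}^m$ the contract
\[
c_q=\sum_j q_jc_j-\beta\Big(1-\sum_j q_j^2\Big).
\]
It leaves type $s$ the surplus
\[
\sum_j q_ju_j(s)+\beta\Big(1-\sum_j q_j^2\Big)\leq 3\beta=\varepsilon .
\]
This surplus is continuous in $(s,q)$ and strictly concave in $q$. It therefore has a unique maximizer $q(s)$, which is continuous in $s$ by Berge's maximum theorem. Comparison with the unit vectors shows that the maximum is at least $\max_j u_j(s)>0$. The menu $c(s)=c_{q(s)}$ thus has all the stated properties.
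\end{proof}

The condition on beliefs concerns mixtures of types. For $\mu\in\Delta(T)$, write
\[
v(\mu)=\int v(s)\,\mu(ds)
\qquad\mbox{and}\qquad
\pi(\mu)=\int\pi(s)\,\mu(ds)\in\Delta(S),
\]
so that $\pi(\mu)\cdot f=\int\pi(s)\cdot f\ \mu(ds)$ for $f\in C(S)$. By the standing assumptions, both $v(\mu)$ and $\pi(\mu)\cdot f$ are integrals of continuous functions on $T$. They are therefore affine and continuous in $\mu$.

\begin{definition}
\emph{Probabilistic independence} holds if, for every $t\in T$, the only $\mu\in\Delta(T)$ with $\pi(\mu)=\pi(t)$ is $\mu=\delta_t$.
\end{definition}

\section{Penalization and the Main Theorem}

Each inequality in Definition 1 involves only one contract, so the contracts can be built one at a time. As in Cr\'emer and McLean (1988), the contract for type $t$ will be the fee $v(t)$ plus a bet that $t$ regards as fair. With finitely many types, one takes a bet that is costly for all other types and scales it up. Example 1 of LRS shows that with infinitely many types no such bet need exist.

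What probabilistic independence does provide is, for each mixture $\mu\neq\delta_t$, a bet that is fair for $t$ and not for $\mu$. These bets cannot simply be added, since one that is costly for one mixture may be profitable for another. Their squared expectations can be added without cancellation, however. A first-order condition then turns the sum of squares back into a single bet.

\begin{theorem}
Let $T$ and $S$ be compact metric spaces, and let $\pi:T\to\Delta(S)$ be weak$^*$ continuous and satisfy probabilistic independence. Then virtual extraction holds. More precisely, for each $v\in C(T)$, $\varepsilon>0$, and $t\in T$, there is a contract $c(t)\in C(S)$ with
\[
v(t)-\pi(t)\cdot c(t)=0
\quad\mbox{and}\quad
v(s)-\pi(s)\cdot c(t)<\varepsilon\qquad\forall s\in T .
\]
\end{theorem}

\begin{proof}
Fix $v$, $\varepsilon$, and $t$, and call $z\in C(S)$ \emph{fair} if $\pi(t)\cdot z=0$. For each $\mu\in\Delta(T)$, some fair $z$ satisfies
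\begin{equation}\label{cover}
v(\mu)-\big(\pi(\mu)\cdot z\big)^2<v(t)+\varepsilon .
\end{equation}
Indeed, if $\pi(\mu)=\pi(t)$, then $\mu=\delta_t$ and we can take $z=0$. Otherwise Fact 1 gives $f\in C(S)$ with $\pi(\mu)\cdot f\neq\pi(t)\cdot f$, and we can take a large multiple of $f-\pi(t)\cdot f$.

For fixed $z$, the measures satisfying (\ref{cover}) form an open set. By Fact 2, finitely many of these sets cover $\Delta(T)$, say those given by the fair bets $z_1,\ldots,z_n$. Hence
\[
\Phi(\mu):=v(\mu)-\sum_i\big(\pi(\mu)\cdot z_i\big)^2<v(t)+\varepsilon\qquad\forall\mu\in\Delta(T).
\]

Let $\mu^*$ maximize the continuous function $\Phi$ on $\Delta(T)$. Put $a_i=\pi(\mu^*)\cdot z_i$ and $z^*=2\sum_i a_iz_i$. For any $s\in T$, the polynomial
\[
\Phi\big((1-\lambda)\mu^*+\lambda\delta_s\big)
=(1-\lambda)v(\mu^*)+\lambda v(s)-\sum_i\big((1-\lambda)a_i+\lambda\,\pi(s)\cdot z_i\big)^2
\]
is maximized over $\lambda\in[0,1]$ at $\lambda=0$. Its derivative there is thus nonpositive, which is the first inequality in
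\[
v(s)-\pi(s)\cdot z^*\ \leq\ v(\mu^*)-2\sum_i a_i^2\ \leq\ \Phi(\mu^*)\ <\ v(t)+\varepsilon .
\]
Since $z^*$ is fair, $c(t)=v(t)+z^*$ is the required contract.
\end{proof}

\noindent{\bf Note:} The bet $z^*$ may have negative expected cost for some types $s$. The proof only keeps their gain from the bet below $v(t)-v(s)+\varepsilon$. For this reason it makes no difference whether $\pi(t)$ is an exposed point of the convex hull of beliefs, and no case distinction among types is needed.

\section{Discussion}

The duality proof of LRS chooses the whole menu at once. Its dual variables include a measure on $T\times T$, which has to be shown to exist, characterized, and then disintegrated before probabilistic independence can be applied. Working with one type at a time removes the need for this measure. We also do not need the approximation theorem of McAfee and Reny, because $v$ enters the objective $\Phi$ directly.

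The shortest other routes we know come from translating the upper envelope arguments of Choquet theory into this model; see Phelps (2001, section 3). One applies the Hahn--Banach theorem on $C(T)$ to the sublinear functional
\[
g\mapsto\inf\{\pi(t)\cdot c : c\in C(S),\ \pi(s)\cdot c\geq g(s)\ \ \forall s\in T\},
\]
checks that the resulting linear functional is positive, represents it by a measure $\mu$ using the Riesz theorem, and verifies that $\pi(\mu)=\pi(t)$. Another separates the point $(\pi(t),v(t)+\varepsilon)$ from the set $\{(\pi(\mu),v(\mu)):\mu\in\Delta(T)\}$. That argument needs Facts 1 and 2, and in addition the strict separation theorem for locally convex spaces and the identification of the weak$^*$ continuous linear functionals. Both arguments are brief once these theorems are granted. The proof in section 4 is of similar length with only Facts 1 and 2 granted, and it expresses the contract by a formula in the bets $z_i$ and the maximizer $\mu^*$.

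Because probabilistic independence is used at just one point, the proof also shows what happens without it. For $v\in C(T)$, let
\[
\rho(v)=\sup\{v(\mu)-v(t): t\in T,\ \mu\in\Delta(T),\ \pi(\mu)=\pi(t)\}\geq 0 .
\]
This is the most by which the average value of a mixture can exceed the value of a type whose belief it reproduces. Our last result identifies $\rho(v)$ as the infimum of the attainable uniform bounds on rents. It is the counterpart of the classical formula for the upper envelope, and it includes the necessity half of the theorem of McAfee and Reny.

\begin{theorem}
Let $T$ and $S$ be compact metric spaces, and let $\pi:T\to\Delta(S)$ be weak$^*$ continuous.
\begin{itemize}
\item[(i)] For $v\in C(T)$, an $\varepsilon$-extracting menu exists if $\varepsilon>\rho(v)$, and none exists if $\varepsilon<\rho(v)$.
\item[(ii)] Virtual extraction holds if and only if probabilistic independence holds.
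\end{itemize}
\end{theorem}

\begin{proof}
The proof of Theorem 2 uses probabilistic independence only to obtain (\ref{cover}) with $z=0$ when $\pi(\mu)=\pi(t)$. That inequality holds whenever $\varepsilon>\rho(v)$, so the same proof yields a menu. Conversely, let $\{c(t):t\in T\}$ be $\varepsilon$-extracting and let $\pi(\mu)=\pi(t)$. Integrating $v(s)-\pi(s)\cdot c(t)\leq\varepsilon$ with respect to $\mu$ gives
\[
v(\mu)\leq\pi(t)\cdot c(t)+\varepsilon\leq v(t)+\varepsilon .
\]
Hence $\rho(v)\leq\varepsilon$, which proves (i).

Sufficiency in (ii) is Theorem 2. For necessity, suppose virtual extraction holds and $\pi(\mu)=\pi(t)$. Let $v(s)$ be the distance from $s$ to $t$. By (i), $\rho(v)=0$, so $v(\mu)\leq v(t)=0$. As $v$ is positive away from $t$, this forces $\mu=\delta_t$.
\end{proof}

\section*{References}

\begingroup
\small
\setlength{\parindent}{0pt}
\setlength{\parskip}{.07in}

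Aliprantis, C. D., and K. C. Border (2006): \emph{Infinite Dimensional Analysis: A Hitchhiker's Guide}, 3rd ed. Springer.

Bauer, H. (1961): ``\v{S}ilovscher Rand und Dirichletsches Problem,'' \emph{Annales de l'Institut Fourier}, 11, 89--136.

Bishop, E., and K. de Leeuw (1959): ``The Representations of Linear Functionals by Measures on Sets of Extreme Points,'' \emph{Annales de l'Institut Fourier}, 9, 305--331.

Cr\'emer, J., and R. P. McLean (1985): ``Optimal Selling Strategies under Uncertainty for a Discriminating Monopolist when Demands Are Interdependent,'' \emph{Econometrica}, 53, 345--361.

Cr\'emer, J., and R. P. McLean (1988): ``Full Extraction of the Surplus in Bayesian and Dominant Strategy Auctions,'' \emph{Econometrica}, 56, 1247--1257.

Gizatulina, A., and M. Hellwig (2017): ``The Generic Possibility of Full Surplus Extraction in Models with Large Type Spaces,'' Preprint 2017/2, Max Planck Institute for Research on Collective Goods.

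Herv\'e, M. (1961): ``Sur les repr\'esentations int\'egrales \`a l'aide des points extr\'emaux dans un ensemble compact convexe m\'etrisable,'' \emph{Comptes Rendus de l'Acad\'emie des Sciences, Paris}, 253, 366--368.

Lopomo, G., L. Rigotti, and C. Shannon (2022): ``Detectability, Duality, and Surplus Extraction,'' \emph{Journal of Economic Theory}, 204, 105465. Numbering follows the August 2021 version of arXiv:1905.12788.

McAfee, R. P., and P. J. Reny (1992a): ``Correlated Information and Mechanism Design,'' \emph{Econometrica}, 60, 395--421.

McAfee, R. P., and P. J. Reny (1992b): ``A Stone--Weierstrass Theorem without Closure under Suprema,'' \emph{Proceedings of the American Mathematical Society}, 114, 61--67.

McShane, E. J. (1973): ``The Lagrange Multiplier Rule,'' \emph{American Mathematical Monthly}, 80, 922--925.

Phelps, R. R. (2001): \emph{Lectures on Choquet's Theorem}, 2nd ed. Lecture Notes in Mathematics 1757, Springer.

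Rahman, D. (2012): ``Surplus Extraction on Arbitrary Type Spaces,'' working paper, University of Minnesota.

\endgroup

\end{document}
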